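# Generalized Fiducial Inference for Gaussian Factor Analysis with Pervasive Factors: Validity at Any Ratio of Items to Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model has more random components than observations, its generalized fiducial distribution (GFD) is in general not a Bayesian posterior. We show that the difference can decide whether inference is valid. We study Gaussian factor analysis with $N$ subjects, $p$ items, a known number $k$ of pervasive factors, and bounded signal-to-noise ratios. For $N\ge k+10$ and well-conditioned factor scores, the GFD of any $a$ items is within expected total variation distance $C\sqrt{a/p}$ of an oracle distribution that knows the latent factor space. The constant does not depend on $N$, and already for $k=1$ no procedure has a better rate. Provided $N\ge k+2$ and $p$ exceeds an explicit constant, fiducial intervals for unique variances are asymptotically exact whenever $Np\to\infty$. Intervals for smooth identified functions of finitely many items, with nonzero gradient, are asymptotically exact as $N\to\infty$, uniformly in $p$. In contrast, in the one-factor model with $p\gg\sqrt N$ and $\log p=o(N)$, posteriors under fixed, smooth, symmetric i.i.d. item priors are not even $\sqrt N$-consistent unless the true loadings satisfy a balance equation.

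## 1. Introduction

Generalized fiducial inference (GFI) produces a distribution for parameters without a prior. One draws the random components of the model, fits the parameters to the observed data, and keeps the draws whose fit is nearly perfect (Hannig et al., 2016). The method has been applied to mixed models and item response models (Cisewski and Hannig, 2012; Liu and Hannig, 2016), where random components outnumber observations.

Liu, Hannig and Murph (2022), hereafter LHM, derived the fiducial density for continuous models of this kind and showed that it is generally not a posterior. They traced the discrepancy to one feature: GFI retains the sampling law of the random components as its ambient distribution, whereas a prior reweights that law. They did not show that this feature improves inference, and the two methods nearly agreed in their data example. In regular models of fixed dimension, the Bernstein–von Mises theorem rules out any first-order difference (Borgert and Hannig, 2024).

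We look for a difference in factor analysis with many items, where calibrated post-data inference has been hard to obtain. Ma and Liu (2022) showed that independent diffuse priors inflate the loadings once each factor has at least as many items as there are subjects. They restored consistency, given the true unique variances and sparsity pattern, by forcing the factor scores to be orthonormal. Ghosh and Dunson (2009) had earlier proposed a prior with shared scale parameters. Chattopadhyay, Zhang and Dunson (2024) obtained coverage guarantees for a pseudo-posterior built on a spectral estimate of the factors. They assume $\sqrt N/p\to0$ and $\log p/N\to0$, and they tune a common variance inflation to correct the average or the smallest coverage over covariance entries. For maximum likelihood, asymptotic normality is known for fixed $p$ (Anderson and Rubin, 1956), and for $N,p\to\infty$ with variances constrained to a compact set (Bai and Li, 2012). Cui and Xu (2026) study marginal likelihood for nonlinear models in high dimensions, including posteriors of latent scores given plug-in item parameters.

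We prove that the unmodified GFD is calibrated with no tuning and no relation between $N$ and $p$. The model is Gaussian, the number $k$ of factors is known, and the factors are pervasive with bounded signal-to-noise ratios (Assumption 1). The main result, Theorem 1, compares the GFD of a set $A$ of items with an oracle that is told the column space of the factor scores. For $N\ge k+10$ and well-conditioned scores, the expected total variation distance is $O(\sqrt{|A|/p})$ uniformly in $N$. Proposition 2 shows that this rate is optimal.

Theorem 2 deduces asymptotically exact coverage when $p$ exceeds an explicit constant. For unique variances this includes fixed $N$, where they cannot be estimated consistently. Theorem 3 shows that, with one factor, posteriors under smooth i.i.d. priors generically fail when $\sqrt N\ll p\le e^{o(N)}$. This begins far below the range $p\ge N$ in which inflation was established.

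Section 2 computes the GFD. Section 3 states the main results and compares the two modes of inference. Section 4 discusses limitations. All proofs are in the appendices.

## 2. Fiducial Inference for Factor Analysis

### 2.1 Data Generating Equation

Let $Y=(y_1:\dots:y_p)$ be the $N\times p$ data matrix. The data generating equation is
$$
y_j=Z\lambda_j+\sigma_je_j,\qquad j=1,\dots,p. \tag{1}
$$
The $N\times k$ matrix $Z$ of factor scores and the $N\times p$ matrix $E=(e_1:\dots:e_p)$ have i.i.d. standard Gaussian entries. Item $j$ has parameter $\theta_j=(\lambda_j,\sigma_j)\in\mathbb R^k\times(0,\infty)$. There are $N(p+k)$ random components and $Np$ observations. We write $d=N-k$ and always assume $d\ge2$. Unknown intercepts can be added by projecting them out, which replaces $N$ by $N-1$.

For a draw of $(Z,E)$, let $\hat\theta$ minimize $\sum_j\|y_j-Z\lambda_j-\sigma_je_j\|^2$ subject to $\sigma_j\ge0$. The GFD, denoted $\Psi$, is the weak limit as $\varepsilon\downarrow0$ of the law of $\hat\theta$ given that the minimum is at most $\varepsilon^2$. No identification constraint is imposed. Stars mark draws from post-data distributions.

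### 2.2 The Fiducial Distribution

Let $\mathrm{Gr}$ be the Grassmann manifold of $k$-dimensional subspaces of $\mathbb R^N$, with uniform probability measure $dS$. Write $P_S$ for the projection onto $S$, $P_S^\perp=I-P_S$, and $r_j(S)=\|P_S^\perp y_j\|$.

Given $S$ with an orthonormal frame $V$, let $K^S$ be the law of
$$
\sigma_j^*=\frac{r_j(S)}{\chi_j^*},\qquad \lambda_j^*=(R^*)^{-1}\big(V^\top y_j-\sigma_j^*\xi_j^*\big),\qquad j=1,\dots,p. \tag{2}
$$
Here $\chi_j^*$ is a chi variable with $d$ degrees of freedom, $\xi_j^*\sim\mathcal N(0,I_k)$, and $R^*=(W^*)^{1/2}O^*$ with $W^*\sim\mathrm{Wishart}_k(N,I)$ and $O^*$ Haar orthogonal. All these variables are independent. The law of $R^*$ is orthogonally invariant on both sides, so $K^S$ does not depend on the frame. It is the fiducial distribution for regression on $VR^*$, a Gaussian matrix conditioned to have column space $S$.

**Proposition 1.** *For almost every $Y$, the GFD exists and equals*
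$$
\Psi=\int K^S\,\nu(dS),\qquad \nu(dS)\propto\prod_{j=1}^p r_j(S)^{-(d-1)}\,dS. \tag{3}
$$
*Its density is proportional to $f(Y\mid\theta)J(\theta)$, where $f$ is the likelihood and*
$$
J(\theta)=\mathbb E_\theta\Big[\prod_j\det\big\{N^{-1}(Z:e_j)^\top(Z:e_j)\big\}^{1/2}\,\Big|\,Y\Big]. \tag{4}
$$

Formula (4) is the one given by Proposition 2 of LHM. Appendix A derives it from the definition, so their regularity and tightness assumptions need not be checked.

### 2.3 An Illustrative Example

Take $k=1$, so that $Z$ is a vector $z$. Under flat priors on the loadings, integrating out each $\lambda_j$ contributes a factor $\|z\|^{-1}$ (cf. Ma and Liu, 2022, Section 5). The posterior law of $\|z\|^2$ is therefore $\chi^2_{N-p}$, and it is improper for $p\ge N$. The sampling law is $\chi^2_N$, and the two separate when $p\gg\sqrt N$. Since the data essentially determine the products $\|z\|\lambda_j$, this error is passed on to every loading.

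In (4), each item contributes a factor $\|z\|$, which cancels the distortion exactly. The fiducial law of $\|z\|^2$ is $\chi^2_N$ for every $p$. What remains is to show that the distribution $\nu$ of the factor space introduces no bias of its own.

## 3. Post-Data Inference with Many Items

### 3.1 Oracle Approximation

**Assumption 1.** For a constant $L\ge1$, the parameter belongs to the set $\Theta_L$ defined by

i) $\|\lambda_j\|^2\le L\sigma_j^2$ for all $j$;

ii) $p^{-1}\sum_j\sigma_j^{-2}\lambda_j\lambda_j^\top\succeq L^{-1}I_k$.

The scales $\sigma_j$ are unrestricted, and individual loadings may vanish. For a nonempty set $A$ of items, a subscript $A$ denotes the marginal law of $\theta_A=(\theta_j)_{j\in A}$. We call $K^{S_0}_A$ the *oracle distribution*, where $S_0$ is the column space of the true $Z$.

**Theorem 1.** *There is a constant $C=C(k,L)$ with the following property. Let $\theta\in\Theta_L$, and generate $Y$ from (1) with any fixed $Z$ such that $L^{-1}I\preceq Z^\top Z/N\preceq LI$. Then for all $p$, all $A$, and all $N\ge k+10$,*
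$$
\mathbb E\,\big\|\Psi_A-K_A^{S_0}\big\|_{\rm TV}\le C\sqrt{|A|/p}. \tag{5}
$$
*For $k+2\le N<k+10$, the left-hand side is at most $C|A|p^{-1/5}$.*

**Remark 1.** A draw from $\nu$ misses $S_0$ by an angle of order $p^{-1/2}$. Worst-case perturbation bounds then give an error of order $N/p$ in $r_j(S)^2$, against a sampling error of order $\sqrt N$. They would thus require $p\gg\sqrt N$.

Our proof instead regards $S_0$ as a draw from its conditional law $\nu_0$ given the data and the true parameters. This device is known in statistical physics as the Nishimori identity (Nishimori, 2001). At $S_0$, the log densities of $\nu$ and $\nu_0$ have gradients of squared size $N^2p$, but the gradients differ by a term of squared size only $Np$. A logarithmic Sobolev inequality converts this cancellation into a local Kullback–Leibler divergence that is bounded uniformly in $N$ and $p$.

**Proposition 2.** *Let $k=1$, $\lambda_j=\sigma_j=1$ for all $j$, $N\ge3$, and $p\ge2$. For every $A$ and every data-dependent probability measure $Q$, there is a vector $z$ with $\|z\|^2=N$ for which*
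$$\mathbb E\,\|Q-K_A^{S_0}\|_{\rm TV}\ge c\sqrt{|A|/p},$$
*where $c>0$ is an absolute constant.*

### 3.2 Frequentist Coverage

Now let $Z$ be Gaussian, as in (1). For a real function $\tau$ of the parameters, put
$$
\mathrm{err}(\tau,\theta)=\sup_{0<\alpha<1}\Big|\mathbb P_\theta\big[\Psi\{\tau(\theta^*)\le\tau(\theta)\}\le\alpha\big]-\alpha\Big|.
$$
If this tends to zero, then one-sided fiducial bounds and equal-tailed intervals for $\tau$ have asymptotically nominal coverage at every level.

**Theorem 2.** *Fix $k$ and $L$, and let $N\ge k+2$ and $p>(k+1)L^2$.*

*i) As $Np\to\infty$, $\ \sup_{\theta\in\Theta_L}\max_j\mathrm{err}(\sigma_j,\theta)\to0$.*

*ii) Fix a finite set $A$ and a value $\theta_A^\circ$. Let $\tau$ be a function of $\theta_A$ that is invariant under a common orthogonal transformation of the loadings. Suppose $\tau$ is continuously differentiable near $\theta_A^\circ$ and $\nabla\tau(\theta_A^\circ)\ne0$. Then $\mathrm{err}(\tau,\theta)\to0$ as $N\to\infty$, uniformly over $p$ and over $\theta\in\Theta_L$ with $\theta_A=\theta_A^\circ$.*

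Subject to the gradient condition, part ii) covers entries of the covariance and correlation matrices and communalities. It also covers loadings rotated to a nonsingular triangular form on $k$ anchor items.

### 3.3 Comparison with Bayesian Inference

**Assumption 2.** Let $k=1$, and let $\mathcal C$ be a fixed compact subset of $(0,\infty)^2$ that contains every true $\theta_j$.

i) A priori, the $\theta_j$ are i.i.d. from a fixed probability measure that is invariant under $\lambda\mapsto-\lambda$. On a neighborhood of $\mathcal C$, this measure has a positive, continuously differentiable density $\pi$.

ii) With $g(\lambda,\sigma)=1+\lambda\,\partial_\lambda\log\pi(\lambda,\sigma)$, we have $|p^{-1}\sum_jg(\theta_j)|\ge g_0$ for a constant $g_0>0$.

**Theorem 3.** *Let $\Pi$ be the posterior under Assumption 2. Suppose $N\to\infty$, $p/\sqrt N\to\infty$, and $\log p/N\to0$. Then for every fixed $b$,*
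$$
\frac1p\sum_{j=1}^p\Pi\Big\{\big||\lambda_j^*|-\lambda_j\big|+|\sigma_j^*-\sigma_j|\le b/\sqrt N\Big\}\to0\quad\text{in probability}. \tag{6}
$$

Consequently, credible regions for $(|\lambda_j|,\sigma_j)$ of diameter $O(N^{-1/2})$ cover a vanishing fraction of the items. If $\Pi$ is replaced by $\Psi$, the average in (6) has limiting expectation arbitrarily close to one for large $b$, by Theorem 1 and (D.1) below.

#### Question 1: Can a Better Prior Repair the Posterior?

No fixed, proper, symmetric i.i.d. prior with an everywhere positive $C^1$ density can. Indeed, $g\equiv0$ would force $\pi\propto1/|\lambda|$ in $\lambda$, so Assumption 2 ii) holds for some true parameters. For $\mathcal N(0,s^2)$ loadings independent of $\sigma_j$, we have $g=1-\lambda^2/s^2$. The posterior then fails whenever the mean squared loading stays away from $s^2$. Theorem 3 does not apply to priors that couple the items, such as that of Ghosh and Dunson (2009).

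#### Question 2: What Is Gained by Retaining the Law of the Random Components?

Replacing $Z$ by $ZB$, for invertible $B$, does not change how well the data can be fitted. Fiducial conditioning therefore leaves the law of $Z$ given its column space untouched. A product prior reweights this law once for each item. Theorems 1–3 show that these $p$ small reweightings can add up to a first-order error, which GFI avoids.

## 4. Concluding Remarks

The notion of objectivity proposed by LHM has a frequentist consequence in Gaussian factor analysis. Under Assumption 1, the GFD matches an oracle at the optimal rate and is calibrated however $p$ compares with $N$.

Our proofs use Gaussian errors, a known $k$, and pervasive factors. They do not cover weak factors or discrete responses. Coverage for loadings is proved only as $N\to\infty$. We also make no claim about the cost of sampling from $\nu$, although (3) reduces the computation to a manifold whose dimension does not depend on $p$.

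## Appendix A. Proof of Proposition 1

Condition on the column space $S$ of $Z$. For almost every $S$, all $r_j=r_j(S)$ are positive. Write $Z=VR^*$ and $e_j=V\xi_j^*+\chi_j^*u_j$, where $u_j$ is uniform on the unit sphere of $S^\perp$. The variables $R^*,\xi_j^*,\chi_j^*$ are distributed as in (2) and are independent of the $u_j$.

Let $\omega_j$ be the angle between $u_j$ and $P_S^\perp y_j$. Least squares separates over items and gives
$$
\hat\sigma_j=r_j(\cos\omega_j)_+/\chi_j^*,\qquad\hat\lambda_j=(R^*)^{-1}(V^\top y_j-\hat\sigma_j\xi_j^*).
$$
The residual norm is $s_j=r_j\sin\min(\omega_j,\pi/2)$. Acceptance thus depends only on $S$ and the angles.

The density of $\omega_j$ is proportional to $\sin^{d-2}\omega$. Hence $\mathbb P(s_j\le t\mid S)\le C_d(t/r_j)^{d-1}$ for all $t$, and the density of $s_j$ is asymptotic to $c_dt^{d-2}r_j^{-(d-1)}$ at zero. It follows that
$$\varepsilon^{-p(d-1)}\,\mathbb P\Big(\sum_js_j^2\le\varepsilon^2\,\Big|\,S\Big)$$
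converges to a constant multiple of $\prod_jr_j^{-(d-1)}$ and is dominated by another such multiple.

This product is integrable over $S$ for almost every $Y$. To see this, apply Fubini's theorem with a standard Gaussian $Y$ and note that a chi variable $\chi$ with $d$ degrees of freedom satisfies
$$
\mathbb E\chi^{-(d-1)}=2^{-(d-1)/2}\,\Gamma(1/2)/\Gamma(d/2)\le(C/\sqrt d)^{d-1}. \tag{A.1}
$$
Given $S$ and acceptance, every $\omega_j$ tends to zero, so $\hat\theta$ converges in law to $K^S$. Dominated convergence proves (3).

By (2) and (3), the joint density of $(Z,\theta)$ is proportional to
$$
\phi(Z)\prod_j\sigma_j^{-N}\exp\Big\{-\frac{\|y_j-Z\lambda_j\|^2}{2\sigma_j^2}\Big\}\det(Z^\top Z)^{1/2}\,\frac{r_j}{\sigma_j},
$$
where $\phi$ is the standard Gaussian density. The last two factors equal $\det\{(Z:e_j)^\top(Z:e_j)\}^{1/2}$ with $e_j=(y_j-Z\lambda_j)/\sigma_j$. Integrating over $Z$ gives (4). ∎

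## Appendix B. Proof of Theorem 1

Constants $c,C>0$ depend only on $k$ and $L$. We may assume that $p$ exceeds such a constant, since otherwise the bounds are trivial. Put $\delta=p^{-1/5}$. Matrix norms are Frobenius norms unless marked otherwise.

### B.1 Preliminaries

Rescaling $y_j$ leaves $\nu$ unchanged and rescales $\theta_j^*$, so we may take $\sigma_j=1$. Write $Z=V_0(Z^\top Z)^{1/2}$, $m_j=(Z^\top Z)^{1/2}\lambda_j$, and $M=(m_1:\dots:m_p)$. Since $N\le(k+1)d$,
$$
y_j=V_0m_j+e_j,\qquad\|m_j\|^2\le Cd,\qquad MM^\top\succeq c\,dp\,I_k. \tag{B.1}
$$
By orthogonal invariance, the expectation in (5) does not depend on $V_0$. We therefore draw $V_0$ uniformly from the orthonormal frames, keeping $M$ fixed.

Given $V_0$, write $P_{S_0}y_j=V_0(m_j+\xi_j)$ and $P_{S_0}^\perp y_j=\chi_ju_j$. Here $\xi_j$ is standard Gaussian, $\chi_j=r_j(S_0)$ is chi with $d$ degrees of freedom, and $u_j$ is uniform on the unit sphere of $S_0^\perp$. All are independent. The ratio $\zeta_j=\|y_j\|/r_j(S_0)$ satisfies $\zeta_j^2=1+\|m_j+\xi_j\|^2/\chi_j^2$, so
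$$
\mathbb E\zeta_j^s\le C\quad\text{for }0\le s\le\min(9,d-1). \tag{B.2}
$$

We use the standard geometry of $\mathrm{Gr}$ (Wong, 1967, 1968; Edelman, Arias and Smith, 1998). Tangent vectors at $S$ are matrices $D=P_S^\perp DP_S$, and geodesics are $t\mapsto e^{t(D-D^\top)}S$. The distance $\rho$ is the Euclidean norm of the principal angles. The following facts hold.

* There is an orthogonal $O$ with $OS=S'$ and $\|O-I\|_{\rm op}\le\rho(S,S')$. Hence $r_j$ is $\|y_j\|$-Lipschitz.
* If $V$ is a frame of $S$, then $\|P_{S'}^\perp V\|\ge(2/\pi)\rho(S,S')$.
* The curvature is nonnegative, and balls of radius at most $1/2$ are geodesically convex.
* For $\eta\le1/2$, every subset contains an $\eta$-net with at most $(C/\eta)^{Nk}$ points. Balls of radius $\eta$ have measure at least $(\eta/C)^{Nk}$.

Write $\nu\propto e^{-H}dS$ with $H=(d-1)\sum_j\log r_j$. Along the geodesic with velocity $D$, and with $w_j=P_S^\perp y_j$,
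$$
r_j(t)^2=\|w_j\|^2-2t\,w_j^\top Dy_j+t^2\big(\|Dy_j\|^2-\|D^\top w_j\|^2\big)+O(t^3).
$$
Setting $u_j=w_j/r_j$ and $x_j=P_Sy_j/r_j$, we obtain
$$
\nabla H=-(d-1)\sum_ju_jx_j^\top,\qquad\nabla^2H[D,D]=(d-1)\sum_jq_j(D), \tag{B.3}
$$
where
$$
q_j(D)=\|Dx_j\|^2-\|D^\top u_j\|^2-2(u_j^\top Dx_j)^2 .
$$

### B.2 Concentration

**Lemma 1.** *For $d\ge2$, we have $\nu\{\rho(S,S_0)>\delta\}\le1/p$ with probability at least $1-Cp^{-1/2}$.*

*Proof.* Condition on $V_0$. Let $\mu_d=\mathbb E\log\chi_d^2$ and $h(S)=\sum_j\{\log r_j(S)^2-\mu_d\}$, so that $\nu\propto e^{-(d-1)h/2}dS$.

We need two moment bounds. The trigamma function is at most $3/x$ for $x\ge1/2$, and hence
$$
\log\mathbb E\exp\{t(\log\chi_d^2-\mu_d)\}\le6t^2/d,\qquad|t|\le d/4. \tag{B.4}
$$
For a chi-square variable with noncentrality $a$, and $0<t\le d/4$,
$$
\mathbb E\{\chi_d^2(a)\}^{-t}\le(1+a/d)^{-t}\,\mathbb E(\chi_d^2)^{-t}. \tag{B.5}
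$$
To prove (B.5), insert the Laplace transform of $\chi^2_d(a)$ into $x^{-t}=\Gamma(t)^{-1}\int_0^\infty s^{t-1}e^{-sx}ds$ and substitute $B=2s/(1+2s)$. The ratio of the two expectations becomes $\mathbb Ee^{-aB/2}$ with $B\sim\mathrm{Beta}(t,d/2-t)$. If $G\sim\mathrm{Gamma}(d/2)$ is independent of $B$, then $BG\sim\mathrm{Gamma}(t)$. Jensen's inequality gives $\mathbb Ee^{-aB/2}\le\mathbb Ee^{-aBG/d}=(1+a/d)^{-t}$.

Fix $S$ with $\rho(S,S_0)\ge\delta$. The $r_j(S)^2$ are independent $\chi_d^2(a_j)$ variables with $a_j=\|P_S^\perp V_0m_j\|^2$. By (B.1), $a_j\le Cd$ and $\sum_ja_j\ge c\,dp\delta^2$. Hence $\sum_j\log(1+a_j/d)\ge8T$, where $T=\gamma p^{3/5}$ for a constant $\gamma\in(0,1/2]$.

Chernoff bounds based on (B.4) and (B.5), with $t=Td/(3p)$ and $t=Td/(12p)$ respectively, give
$$
\mathbb P\{h(S)\le4T\}\le e^{-cdp^{1/5}},\qquad\mathbb P\{h(S_0)\ge T\}\le e^{-cdp^{1/5}}.
$$
Take a $p^{-3}$-net of $\{\rho(S,S_0)\ge\delta\}$. It has at most $e^{Cd\log p}$ points, so $h>4T$ on the whole net with probability at least $1-1/p$.

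To pass from the net to all $S$, put $\eta=\sqrt d/p$ and $\Omega(S)=\prod_j\max\{1,\eta/r_j(S)\}$. The function $\log\max(r_j,\eta)$ is $\|y_j\|/\eta$-Lipschitz. If $S'$ is the net point nearest to $S$, then
$$
h(S)\ge h(S')-2p^{-2}d^{-1/2}\sum_j\|y_j\|-2\log\Omega(S).
$$
The middle term has mean at most $C/p$, so it is at most $T$ with probability at least $1-C/p$.

Each $r_j(S)$ is stochastically larger than a central chi variable. By (A.1),
$$\mathbb E\,\Omega(S)^{d-1}\le\{1+(C/p)^{d-1}\}^p\le C.$$
Markov's inequality gives $\int\Omega^{d-1}dS\le p$ with probability at least $1-C/p$. On these events,
$$
\int_{\rho(S,S_0)\ge\delta}e^{-(d-1)h/2}\,dS\le p\,e^{-3(d-1)T/2}.
$$

If $\rho(S,S_0)\le1/p$, then $h(S)\le h(S_0)+2p^{-1}\sum_j\zeta_j$. By (B.2), this is at most $2T$ with probability at least $1-C/T$. The normalizing constant is then at least $\exp\{-Cd\log p-(d-1)T\}$. The ratio of the two bounds is at most $1/p$ for large $p$. ∎

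### B.3 Local Convexity

**Lemma 2.** *Let $d\ge10$. With probability at least $1-Cp^{-1/2}$, every $S$ with $\rho(S,S_0)\le3\delta$ satisfies*
$$\tfrac12\le r_j(S)/r_j(S_0)\le\tfrac32\ \text{ for all } j,\qquad\nabla^2H(S)\succeq\kappa,$$
*where $\kappa=c\,dp$.*

*Proof.* Condition on $V_0$ and let $\|D\|=1$. At $S_0$, the vector $x_j=V_0(m_j+\xi_j)/\chi_j$ is independent of $u_j$. Therefore
$$
\mathbb Eq_j(D)=\Big(1-\frac2d\Big)\frac{\|DV_0m_j\|^2+1}{d-2}-\frac1d=\frac{\|DV_0m_j\|^2}{d}.
$$
By (B.1), $\sum_j\mathbb Eq_j(D)\ge c_1p$ for a constant $c_1>0$.

The three terms of $q_j$ are linear in the matrices $x_jx_j^\top$, $u_ju_j^\top$, and $(u_j\otimes x_j)(u_j\otimes x_j)^\top$. Each has norm at most $\zeta_j^2$. By independence and (B.2), their centered sums have mean squared norm at most $Cp$. Chebyshev's inequality shows that, with probability at least $1-C/p$, we have $\sum_jq_j(D)\ge c_1p/2$ at $S_0$ for all unit $D$ simultaneously.

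Now let $S=OS_0$ with $\|O-I\|_{\rm op}\le3\delta$. Up to an isometry, the Hessian at $S$ is the Hessian at $S_0$ for the data $O^\top y_j$. These data differ from $y_j$ by at most $3\delta\zeta_jr_j(S_0)$.

If $6\delta\zeta_j\le1$, then $r_j$ changes by at most $r_j(S_0)/2$, $u_j$ by at most $C\delta\zeta_j$, and $x_j$ by at most $C\delta\zeta_j^2$. Thus $q_j(D)$ changes by at most $C\delta\zeta_j^3$. Finally, (B.2) gives
$$
\mathbb P\big(6\delta\max_j\zeta_j>1\big)\le Cp\delta^8,\qquad\mathbb P\Big(C\delta\sum_j\zeta_j^3>c_1p/4\Big)\le C\delta^3,
$$
where the second bound uses $\mathbb E(p^{-1}\sum_j\zeta_j^3)^3\le C$. Both bounds are $O(p^{-3/5})$. ∎

### B.4 Comparison with the True Conditional Law

Let $\nu_0$ be the conditional law of $S_0$ given $Y$, and put $F=YM^\top$. By (B.1), the conditional density of $V_0$ is proportional to $\exp\operatorname{tr}(V_0^\top F)$.

**Lemma 3.** *For $d\ge3$, $\ \mathbb E\int\|\nabla\log(d\nu_0/d\nu)\|^2\,d\nu_0\le C\,dp$.*

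*Proof.* The density of $\nu_0$ at the span of $V$ is proportional to $\int\exp\operatorname{tr}\{(VO)^\top F\}\,dO$, an integral over the orthogonal group of order $k$. Differentiating along a geodesic shows that its logarithmic gradient at $S_0$ is
$$\mathbb E[P_{S_0}^\perp FV_0^\top\mid Y,S_0].$$
Since $P_{S_0}^\perp F=\sum_j\chi_ju_jm_j^\top$, adding (B.3) gives
$$
\nabla\log\frac{d\nu_0}{d\nu}(S_0)=\mathbb E\Big[\sum_ju_j\Big\{\chi_jm_j-\frac{d-1}{\chi_j}(m_j+\xi_j)\Big\}^{\!\top}V_0^\top\,\Big|\,Y,S_0\Big].
$$
Given $V_0$, the summands are independent and centered. Using $\mathbb E\chi_j^2=d$ and $\mathbb E\chi_j^{-2}=1/(d-2)$, the $j$th summand has mean squared norm
$$
\frac{2d-3}{d-2}\,\|m_j\|^2+\frac{k(d-1)^2}{d-2}\le Cd .
$$
Jensen's inequality completes the proof. ∎

### B.5 Completion of the Proof

We use the Bakry–Émery theorem for convex domains (Bakry, Gentil and Ledoux, 2014; Wang, 2014). Suppose $\mu\propto e^{-H}$ on a geodesically convex ball of nonnegative curvature, with $\nabla^2H\succeq\kappa$. Then for every $\mu'$ with a smooth positive density and every 1-Lipschitz $\varphi$,
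$$
\mathrm{KL}(\mu'\|\mu)\le\frac1{2\kappa}\int\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|^2d\mu',\qquad\int e^{t(\varphi-\mu\varphi)}d\mu\le e^{t^2/(2\kappa)}. \tag{B.6}
$$
The second inequality implies $\operatorname{Var}_\mu\varphi\le1/\kappa$ and $\int e^{\kappa(\varphi-\mu\varphi)^2/4}d\mu\le\sqrt2$. The variational formula for relative entropy then yields
$$
\iint\{\varphi(S)-\varphi(S')\}^2\,d\mu(S)\,d\mu'(S')\le\frac4\kappa\{1+\mathrm{KL}(\mu'\|\mu)\}. \tag{B.7}
$$

We also need a bound on the kernels. Let $V,V'$ be frames of $S,S'$, and suppose $r_j(S')/r_j(S)\in[1/3,3]$ for $j\in A$. Given $R^*$, the items in (2) are independent normal–gamma variables. With $t_j=r_j(S')^2/r_j(S)^2$, the divergence for item $j$ is
$$\frac d2\Big\{t_j-1-\log t_j+\frac{\|V^\top y_j-V'^\top y_j\|^2}{r_j(S)^2}\Big\}.$$
Pinsker's inequality gives
$$
\|K_A^S-K_A^{S'}\|_{\rm TV}^2\le Cd\sum_{j\in A}\frac{\{r_j(S)-r_j(S')\}^2+\|V^\top y_j-V'^\top y_j\|^2}{r_j(S)^2}. \tag{B.8}
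$$

**The case $d\ge10$.** Let $\bar S$ be the column space of $F$, and let $\mathcal B$ be the closed ball of radius $2\delta$ about $\bar S$. Both are functions of $Y$, because $M$ is fixed.

We have $F(MM^\top)^{-1}=V_0+\Delta$ with $\Delta=EM^\top(MM^\top)^{-1}$, and $\mathbb E\|\Delta\|^2=N\operatorname{tr}(MM^\top)^{-1}\le C/p$. Since $\|P_{\bar S}^\perp V_0\|\le\|\Delta\|$,
$$
\mathbb P\{\rho(\bar S,S_0)>\delta\}\le Cp^{-3/5}. \tag{B.9}
$$
Outside this event, $\mathcal B$ lies between the balls of radii $\delta$ and $3\delta$ about $S_0$.

Let $\mathcal E$ be the event, determined by $Y$, that

* $\nu(\mathcal B)\ge1-1/p$ and $\nu_0(\mathcal B)\ge1/2$;
* $\nabla^2H\succeq\kappa$ on $\mathcal B$;
* $0<\max_{\mathcal B}r_j\le3\min_{\mathcal B}r_j$ for all $j$.

Lemmas 1 and 2, (B.9), and Markov's inequality for $\nu_0(\mathcal B^c)$ give $\mathbb P(\mathcal E^c)\le Cp^{-1/2}$.

On $\mathcal E$, let $\mu$ and $\mu'$ be $\nu$ and $\nu_0$ conditioned on $\mathcal B$. Put $\mathcal K=\mathrm{KL}(\mu'\|\mu)$ and $\beta_j=\|y_j\|/\min_{\mathcal B}r_j$. By (B.6), Lemma 3, and $\nu_0(\mathcal B)\ge1/2$,
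$$
\mathbb E[\mathcal K;\mathcal E]\le C\,dp/\kappa\le C,\qquad\mathbb E[\beta_j^2;\mathcal E]\le2\,\mathbb E[\beta_j^2;\mathcal E,S_0\in\mathcal B]\le18\,\mathbb E\zeta_j^2\le C. \tag{B.10}
$$

Fix a frame $\bar V$ of $\bar S$. For $S\in\mathcal B$, use the frame $V(S)=P_S\bar V(\bar V^\top P_S\bar V)^{-1/2}$. It is $C$-Lipschitz in $S$, because $\bar V^\top P_S\bar V\succeq I/2$ on $\mathcal B$. Thus $r_j(S)$ and each coordinate of $V(S)^\top y_j$ are $C\|y_j\|$-Lipschitz. Applying (B.7) to each of them in (B.8), we find that on $\mathcal E$
$$
\iint\|K_A^S-K_A^{S'}\|_{\rm TV}\,d\mu\,d\mu'\le C\Big\{\frac{1+\mathcal K}{p}\sum_{j\in A}\beta_j^2\Big\}^{1/2}.
$$
By Cauchy–Schwarz and (B.10), the expectation of this quantity over $\mathcal E$ is at most $C\sqrt{|A|/p}$.

Finally, total variation is convex and $S_0$ has conditional law $\nu_0$, so
$$
\begin{aligned}
\mathbb E\|\Psi_A-K_A^{S_0}\|_{\rm TV}&\le\mathbb E\iint\|K_A^S-K_A^{S'}\|_{\rm TV}\,d\nu\,d\nu_0\\
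&\le\mathbb P(\mathcal E^c)+\frac1p+\mathbb P(S_0\notin\mathcal B)+C\sqrt{|A|/p}.
\end{aligned}
$$
This proves (5).

**The case $2\le d\le9$.** If $\rho(S,S_0)\le\delta$, choose a frame of $S$ within operator distance $\delta$ of $V_0$. When $\delta\zeta_j\le1/2$ for all $j\in A$, (B.8) gives $\|K_A^S-K_A^{S_0}\|_{\rm TV}\le C\delta\sum_{j\in A}\zeta_j$. Otherwise the same bound is trivial. Lemma 1 and (B.2) finish the proof. ∎

## Appendix C. Proof of Proposition 2

Let $z=\sqrt Nv$ with $v$ uniform on the unit sphere. It suffices to bound the average risk. Let $\bar y$ and $\bar e$ be the averages of the $y_j$ and the $e_j$. Decompose $v=\bar v+w$, with $\bar v$ parallel and $w$ orthogonal to $\bar y$, and put $v'=\bar v-w$.

The conditional density of $v$ given $Y$ depends only on $v^\top\bar y$, so $(Y,v)$ and $(Y,v')$ have the same law. By the triangle inequality, the average risk is at least $\frac12\mathbb E\|K_A^v-K_A^{v'}\|_{\rm TV}$, where vectors stand for their spans.

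We have $\|w\|=\|P_v^\perp\bar e\|/\|\bar y\|$ and $\bar e\sim\mathcal N(0,I/p)$. Hence, with probability at least $c$,
$$v^\top\bar y\ge\sqrt N,\qquad\|\bar y\|\le C\sqrt N,\qquad\|w\|\ge c/\sqrt p.$$
The vector $\tilde e_j=e_j-\bar e\sim\mathcal N(0,(1-1/p)I)$ is independent of $(v,\bar e)$, and
$$
r_j(v')^2-r_j(v)^2=4\,(v^\top\bar y+\bar v^\top\tilde e_j)\,(w^\top\tilde e_j).
$$
The variables $\bar v^\top\tilde e_j$ and $w^\top\tilde e_j$ are conditionally independent. So with probability at least $c$, this difference has absolute value at least $c\sqrt{N/p}$ while $\|y_j\|^2\le CN$. In that case $|\log\{r_j(v')/r_j(v)\}|\ge c/\sqrt{Np}$.

The density of $\sqrt d\log(\chi_j^*/\sqrt d)$ is bounded below on $[-1,1]$, uniformly in $d$. The two laws of $\sigma_j^*$ are therefore at distance at least $\epsilon=c/\sqrt p$. By averaging over $j$, with probability at least $c$ this holds for $s\ge c|A|$ items of $A$.

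Under both laws the $\sigma_j^*$ are independent. Each of these $s$ coordinates can be randomized to a coin with success probability $1/2+\epsilon/4$ under one law and $1/2-\epsilon/4$ under the other. A majority vote then shows that the joint laws are at distance at least $c\min(1,\epsilon\sqrt s)\ge c\sqrt{|A|/p}$. ∎

## Appendix D. Proof of Theorem 2

By passing to subsequences, it suffices to treat two cases: $p\to\infty$, and $p$ constant with $N\to\infty$.

### D.1 A Growing Number of Items

Let $W=Z^\top Z$. The probability that $W/N$ has an eigenvalue outside $[1/L',L']$ tends to zero as $L'\to\infty$, uniformly in $N\ge k+2$. Applying Theorem 1 conditionally on $Z$ shows that $\mathbb E\|\Psi_A-K_A^{S_0}\|_{\rm TV}\to0$ for sets $A$ of bounded size. We may therefore replace $\Psi$ by the oracle.

Use the frame $V_0=ZW^{-1/2}$ in (2). Up to a common orthogonal transformation of the loadings,
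$$
\sigma_j^*=\sigma_j\chi_j/\chi_j^*,\qquad\lambda_j^*=(W^*)^{-1/2}\big(W^{1/2}\lambda_j+\sigma_j\xi_j-\sigma_j^*\xi_j^*\big), \tag{D.1}
$$
where $(W^*,\xi^*,\chi^*)$ is an independent copy of $(W,\xi,\chi)$.

The oracle probability of $\{\sigma_j^*\le\sigma_j\}$ is $\mathbb P(\chi_j^*\ge\chi_j\mid\chi_j)$. This is exactly uniform for every $N$, which proves i) in this case.

For ii), (D.1) gives $\sqrt N(\theta_A^*-\theta_A)=X-X^*+o_P(1)$. Here $X^*$ is an independent copy of the vector $X$ with blocks
$$
\Big((W^{1/2}-\sqrt NI)\lambda_j+\sigma_j\xi_j,\ \ \sigma_j(\chi_j-\sqrt N)\Big),\qquad j\in A.
$$
The vector $X$ has a centered Gaussian limit, which is nonsingular because of the terms $\xi_j$ and $\chi_j$. The oracle probability of $\{\tau(\theta^*)\le\tau(\theta)\}$ is thus $\mathbb P(\nabla\tau^\top X^*\ge\nabla\tau^\top X\mid X)+o_P(1)$, which is asymptotically uniform.

### D.2 A Fixed Number of Items

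This case follows the classical Bernstein–von Mises argument, once identification and the factor $J$ are controlled. By scale equivariance and compactness, we may assume that the true parameters converge to some $\theta^\circ\in\Theta_L$. Write $\Lambda$ for the matrix with rows $\lambda_j^\top$, and put $T=(\Lambda:\operatorname{diag}\sigma)$, $\Sigma=TT^\top$, and $\hat\Sigma=Y^\top Y/N$.

*Identification.* Since $p>(k+1)L^2$, the matrix $\Lambda^\circ$ keeps rank $k$ after any $k+1$ rows are deleted. For each $j$, there are therefore disjoint $k$-sets $B_1,B_2$ not containing $j$ with $\Lambda^\circ_{B_1}$ and $\Lambda^\circ_{B_2}$ nonsingular. As in Anderson and Rubin (1956), every parameter whose $\Sigma$ is near $\Sigma^\circ$ satisfies
$$\sigma_j^2=\Sigma_{jj}-\Sigma_{jB_2}\Sigma_{B_1B_2}^{-1}\Sigma_{B_1j}.$$
Rotate the loadings so that one such block is lower triangular with positive diagonal, and call the resulting parameter $\vartheta$. By the Cholesky decomposition, $\vartheta$ is then a smooth function of $\Sigma$ near $\Sigma^\circ$. So the information matrix $\mathcal I$ at $\vartheta^\circ$ is nonsingular. The gradient of $\tau$ remains nonzero in these coordinates, because $\tau$ is constant on rotation orbits.

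By (4), the fiducial density of $\vartheta$ is proportional to $e^{-N\ell/2}J\varpi$. Here
$$\ell=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p\ge0,$$
and $\varpi$, the Jacobian of the rotation, is a monomial in the positive diagonal entries.

*The factor $J$.* Given $Y$, the matrix $U=(Z:E)$ is distributed as
$$Y\Sigma^{-1}T+\tilde U(I-T^\top\Sigma^{-1}T),$$
with $\tilde U$ standard Gaussian. Hence $U^\top U/N\to I$ in all moments, and so $J\to1$, whenever $N\to\infty$, $\vartheta\to\vartheta^\circ$, and $\hat\Sigma\to\Sigma^\circ$. Hadamard's inequality also gives the global bound
$$J\le C\{1+\operatorname{tr}(\Sigma^{-1}\hat\Sigma)\}^{p(k+1)/2}.$$

*The tails.* For $\hat\Sigma$ near $\Sigma^\circ$,
$$\ell\ge c\{\operatorname{tr}(\Sigma^{-1}\hat\Sigma)+\log(1+\|\vartheta\|)\}-C.$$
Therefore $\int e^{-N_0\ell/2}J\varpi\,d\vartheta$ is bounded for some fixed $N_0$. By identification, with probability tending to one, $\ell$ is bounded away from zero outside any given neighborhood of $\vartheta^\circ$. The integral of $e^{-N\ell/2}J\varpi$ over that region is exponentially small.

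Near $\vartheta^\circ$, the function $\ell$ has a positive definite Hessian and a minimizer $\hat\vartheta$ with $N\ell(\hat\vartheta)=O_P(1)$. Laplace's method shows that the fiducial law of $\sqrt N(\vartheta^*-\hat\vartheta)$ tends to $\mathcal N(0,\mathcal I^{-1})$ in probability. The central limit theorem for $\hat\Sigma$ and the delta method give the same limit for $\sqrt N(\hat\vartheta-\vartheta)$ under sampling. Both claims follow. ∎

## Appendix E. Proof of Theorem 3

Let $z_0$ be the true factor vector, and let $z$ denote its posterior counterpart. Since $\log p=o(N)$, we may work on an event of probability tending to one on which
$$
\frac{\|z_0\|^2}N\to1,\qquad\max_j\Big|\frac{\|e_j\|^2}N-1\Big|+\max_j\frac{|z_0^\top e_j|}N\to0,\qquad\|E\|_{\rm op}^2\le C(N+p).
$$
For constants $b_2$ and $\gamma$, define
$$
\mathcal Z=\big\{z:\ \big|\|z\|^2-N\big|\le b_2\sqrt N,\ \ \sin\angle(z,z_0)\le\gamma\big\}.
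$$

### E.1 The Posterior Avoids $\mathcal Z$

We show that $\Pi(\mathcal Z)\to0$ for some fixed $\gamma>0$ and every $b_2$. The argument uses the scaling move familiar from group-based Gibbs samplers (Liu and Sabatti, 2000).

The posterior density of $z$ is proportional to $\phi(z)\prod_jh_j(z)$, where $h_j(z)$ is the likelihood of $y_j$ given $z$, integrated over the item prior. By symmetry it suffices to consider $z^\top z_0>0$.

Choose $\eta>0$ so that, for every $\theta_j\in\mathcal C$, the function $g$ is defined and oscillates by at most $g_0/2$ on the ball of radius $2\eta$ about $\theta_j$. Let $\mathcal O_j$ be the ball of radius $\eta$ about $\theta_j$.

For $z\in\mathcal Z$, the estimates $\hat\lambda_j=z^\top y_j/\|z\|^2$ and $\hat\sigma_j=r_j(z)/\sqrt N$ are within $C\gamma+o(1)$ of $\theta_j$, uniformly in $j$. The log likelihood at $(\lambda,\sigma)$ falls short of its maximum by
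$$
\frac N2\Big\{\frac{\hat\sigma_j^2}{\sigma^2}-1-\log\frac{\hat\sigma_j^2}{\sigma^2}+\frac{(\lambda-\hat\lambda_j)^2\|z\|^2}{N\sigma^2}\Big\}.
$$
For small $\gamma$, the expression in braces is bounded away from zero outside $\mathcal O_j$. It is arbitrarily small on a small ball about the estimate, and that ball has prior mass bounded below. Hence $\mathcal O_j$ contributes at least $(1-e^{-cN})h_j(z)$ to $h_j(z)$.

Let $t=\pm N^{-1/2}$, with sign opposite to that of $\sum_jg(\theta_j)$. The likelihood is invariant under $(z,\lambda)\mapsto(e^tz,e^{-t}\lambda)$. On $\mathcal O_j$,
$$
\log\frac{e^{-t}\pi(e^{-t}\lambda,\sigma)}{\pi(\lambda,\sigma)}=-\int_0^tg(e^{-u}\lambda,\sigma)\,du\ge-t\,g(\theta_j)-|t|g_0/2 .
$$
It follows that
$$\prod_jh_j(e^tz)\ge(1-e^{-cN})^p\,e^{g_0p/(2\sqrt N)}\prod_jh_j(z).$$
Also $e^{Nt}\phi(e^tz)\ge e^{-C}\phi(z)$ on $\mathcal Z$, with $C$ depending on $b_2$. Changing variables,
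$$
1\ge\Pi(e^t\mathcal Z)\ge\exp\{g_0p/(2\sqrt N)-C\}\,\Pi(\mathcal Z).
$$
Thus $\Pi(\mathcal Z)\to0$.

### E.2 Accurate Items Force $z\in\mathcal Z$

Let $\mathcal A_j$ be the event in (6), and fix a large $b_1$. Call item $j$ *typical* if
$$\big|\|y_j\|^2-N(\lambda_j^2+\sigma_j^2)\big|\le b_1\sqrt N.$$
By Chebyshev's inequality, the expected fraction of atypical items is at most $C/b_1^2$.

Put $\varepsilon_j=y_j-\lambda_j^*z$ and $T_j=\|\varepsilon_j\|^2/\sigma_j^{*2}$. Let $\mathcal T_j$ be the event that $|T_j-N|\le b_1\sqrt N$ and $|z^\top\varepsilon_j|\le b_1\sqrt N$. We claim that for typical $j$ and large $N$,
$$
\Pi(\mathcal A_j\setminus\mathcal T_j)\le Ce^{-cb_1}, \tag{E.1}
$$
with $c$ and $C$ independent of $b_1$.

If $\pm(T_j-N)>b_1\sqrt N$, multiplying $\sigma_j^*$ by $e^{\pm1/\sqrt N}$ raises the log likelihood by at least $b_1-2$. If instead $|T_j-N|\le b_1\sqrt N$, then $\|z\|^2\le CN$ on $\mathcal A_j$. In that case, when $\pm z^\top\varepsilon_j>b_1\sqrt N$, adding $\pm N^{-1/2}$ to $\lambda_j^*$ raises the log likelihood by at least $cb_1-C$. On $\mathcal A_j$, these four injective moves change the prior density and the volume element by bounded factors. This proves (E.1).

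For typical $j$, consider the event $\mathcal A_j\cap\mathcal T_j$. The identity
$$\|y_j\|^2=\lambda_j^{*2}\|z\|^2+2\lambda_j^*z^\top\varepsilon_j+\sigma_j^{*2}T_j$$
gives $|\|z\|^2-N|\le b_2\sqrt N$ for a constant $b_2$ depending on $b$ and $b_1$. Also $r_j(z)^2\le\|\varepsilon_j\|^2\le N\sigma_j^2+O(\sqrt N)$. With $v=z/\|z\|$, it follows that $(v^\top y_j)^2\ge N\lambda_j^2-O(\sqrt N)$.

Suppose in addition that $z\notin\mathcal Z$. Then $\sin\angle(z,z_0)>\gamma$, so
$$|v^\top y_j|\le\lambda_j\sqrt{1-\gamma^2}\,\|z_0\|+\sigma_j|v^\top e_j|.$$
This forces $|v^\top e_j|\ge c\gamma^2\sqrt N$. For any $v$, the number of items with this property is at most $C\|E\|_{\rm op}^2/(\gamma^4N)=o(p)$.

Combining these bounds,
$$
\mathbb E\Big[\frac1p\sum_j\Pi(\mathcal A_j)\Big]\le\mathbb E\,\Pi(\mathcal Z)+o(1)+Ce^{-cb_1}+C/b_1^2 .
$$
Let $N\to\infty$, and then $b_1\to\infty$. ∎
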